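# Sharp risk bounds for regularized least-squares with operator-valued kernels at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the risk bound of De Vito and Caponnetto [6] extends to every bounded operator-valued kernel, sample size, regularization parameter and confidence level. Their condition on the sample size is replaced by an explicit factor, which we show to be optimal. For well-specified models we also determine the worst-case order of the bias and of the variance.

## 1 Introduction

This paper determines what becomes of the risk bound of [6] for regularized least-squares (RLS) when its condition on the sample size is dropped. Let $\ell$ be the number of examples, $\lambda$ the regularization parameter, $\kappa$ the bound on the kernel and $1-\eta$ the confidence level, and put

$$t=\log(8/\eta),\qquad \theta=\frac{\kappa}{\ell\lambda}.$$

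Theorem 5 of [6] bounds the excess risk in terms of the residual $\mathcal A(\lambda)$ and the effective dimension $\mathcal N(\lambda)$. It needs a Hilbert–Schmidt kernel and a trace class covariance, carries an overall factor $t^2$, and requires $\theta\max\{t^2\mathcal N(\lambda),t\}$ to be small. The optimal rates of [4] rest on an estimate of this kind.

Several of these restrictions have since been relaxed. For scalar outputs, [9] improves the dependence on $t$, under a condition which for general bounded features reads $\theta(t+\log\max\{1,\mathcal N(\lambda)\})\le1/6$. Smaller values of $\lambda$ are accessible under leverage or embedding conditions [9], [7], or for well concentrated features [5]. Heavy-tailed noise is treated in [11]. For vector outputs, [10] removes the trace condition when the kernel is a scalar kernel times a fixed operator, and [16] proves consistency for general bounded kernels.

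The result closest to ours is that of Mourtada and Rosasco [12]. For scalar, well-specified models with noise variance $\sigma^2$, and for every $\lambda>0$, they bound the *expected* excess risk by

$$(1+\theta)^2\big(\mathcal A(\lambda)+\lambda\|f^\lambda\|^2\big)+(1+\theta)\,\sigma^2\mathcal N(\lambda)/\ell ,$$

where $f^\lambda$ minimizes the regularized expected risk. They note that arguments like theirs generally do not give deviation bounds, that $\mathcal A(\lambda)$ alone would be the desirable bias term, and that their bias estimate has no matching lower bound.

We prove deviation bounds with no condition on $\ell$, $\lambda$ or $\eta$, for kernels bounded only in operator norm.

- A strengthened form of the bound of [6] always holds, also for misspecified models, with the factor $(1+\theta t)(1+\theta t+\theta^2)$ in front (Theorem 6).
- In a well-specified model with target $f_{\mathcal H}$ and squared noise at most $M$, the bias is $O\big((1+\theta t+\theta^2)\lambda\|f_{\mathcal H}\|^2\big)$ and the variance is $O\big((1+\theta t)M(\mathcal N(\lambda)+t)/\ell\big)$ (Theorem 7).
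- All three factors are optimal up to absolute constants (Theorem 8).

In this generality the empirical covariance need not converge in operator norm, so the usual comparison with its mean is not available. We make the comparison only on random vectors of low Hoeffding degree, and we build the estimator out of such vectors by a restarted Chebyshev iteration.

Section 2 describes the learning problem. Section 3 contains the hypotheses and the estimate on the empirical resolvent. The risk bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Learning from examples

Inputs range over a Polish space $X$ and outputs over a real separable Hilbert space $Y$. A training set $\mathbf z=((x_1,y_1),\dots,(x_\ell,y_\ell))$ consists of independent draws from a probability measure $\rho$ on $Z=X\times Y$, with marginal $\rho_X$ on $X$. The expected risk of $f:X\to Y$ is

$$I[f]=\int_Z\|f(x)-y\|^2\,d\rho(x,y).$$

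Given a real Hilbert space $\mathcal H$ of $Y$-valued functions and $\lambda>0$, the RLS estimator is

$$f_{\mathbf z}^\lambda=\operatorname*{argmin}_{f\in\mathcal H}\Big\{\frac1\ell\sum_{i=1}^\ell\|f(x_i)-y_i\|^2+\lambda\|f\|^2\Big\}.$$

We seek bounds on $I[f_{\mathbf z}^\lambda]-\inf_{\mathcal H}I$ that hold with probability at least $1-\eta$.

## 3 Notations and preliminary results

We write $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_2$ for the norm of the space $\mathcal L_2(\mathcal H)$ of Hilbert–Schmidt operators. Scalars also stand for multiples of the identity. The letters $C,c$ denote positive absolute constants, which may change from line to line.

**Hypothesis 1** *The space $\mathcal H$ is separable and has a weakly measurable reproducing kernel $K:X\times X\to\mathcal L(Y)$, with $\|K(x,x)\|\le\kappa$ for all $x\in X$.*

Let $K_x:Y\to\mathcal H$ be given by $K_xy=K(\cdot,x)y$, so that $f(x)=K_x^*f$. Define

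$$T_x=K_xK_x^*,\qquad Tf=\int_XT_xf\,d\rho_X(x),\qquad \widehat T=\frac1\ell\sum_{i=1}^\ell T_{x_i}.$$

These operators lie between $0$ and $\kappa$. They need not be compact.

**Hypothesis 2** *We have $\int\|y\|^2d\rho<\infty$, the risk has a minimizer $f_{\mathcal H}$ over $\mathcal H$, and $\|y-f_{\mathcal H}(x)\|^2\le M$ almost surely for some $M\ge0$.*

The model is *well-specified* if $\mathbb E[y\,|\,x]=f_{\mathcal H}(x)$. We assume this only where stated. As in [6, Proposition 2], the first order conditions give

$$\mathbb E\,K_x(y-f_{\mathcal H}(x))=0,\qquad I[f]-I[f_{\mathcal H}]=\|T^{1/2}(f-f_{\mathcal H})\|^2, \tag{1}$$

$$f^\lambda=(T+\lambda)^{-1}Tf_{\mathcal H},\qquad f_{\mathbf z}^\lambda=(\widehat T+\lambda)^{-1}\frac1\ell\sum_{i=1}^\ell K_{x_i}y_i, \tag{2}$$

where $f^\lambda$ minimizes $I[f]+\lambda\|f\|^2$.

We work in the space $L^2=L^2(Z^\ell,\rho^\ell;\mathcal H)$ of random vectors, with $\|\psi\|_{L^2}^2=\mathbb E\|\psi\|^2$. Let $\mathcal P_k$ be the closed linear span of the elements of $L^2$ that depend on at most $k$ examples. Deterministic bounded operators preserve $\mathcal P_k$, and multiplication by $\widehat T$ maps $\mathcal P_k$ into $\mathcal P_{k+1}$.

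Let $E_i$ denote integration over the $i$-th example, and let $Q_i=1-E_i$. These are commuting orthogonal projections of $L^2$. Hence every $\psi$ is the orthogonal sum of its Hoeffding components $\psi_S=\prod_{i\in S}Q_i\prod_{i\notin S}E_i\,\psi$, see [15, Section 8.3]. For $\psi\in\mathcal P_k$ the components with $|S|>k$ vanish, so

$$\sum_{i=1}^\ell\|Q_i\psi\|_{L^2}^2=\sum_S|S|\,\|\psi_S\|_{L^2}^2\le k\|\psi\|_{L^2}^2. \tag{3}$$

The next four statements use only that the $T_{x_i}$ are i.i.d., strongly measurable operators on a separable Hilbert space, with $0\le T_{x_i}\le\kappa$ and mean $T$. They therefore also hold on $\mathcal L_2(\mathcal H)$, with all operators acting by left multiplication.

For $s>0$ set

$$\Delta_s=(T+s)^{-1/2}(\widehat T-T)(T+s)^{-1/2}.$$

The first lemma is modelled on the classical bound of creation and annihilation operators by the number operator, and is close in spirit to the moment estimates of [3]. The projections $E_i,Q_i$ are also used in [14] to remove a logarithm from stability bounds.

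**Lemma 1** *Let $k\ge1$ be an integer and $s\ge100\kappa k/\ell$. If $\psi\in\mathcal P_{k-1}$, then $\|\Delta_s\psi\|_{L^2}\le\frac14\|\psi\|_{L^2}$.*

PROOF. Put $\delta=\kappa/(\ell s)$ and $V_i=\ell^{-1}(T+s)^{-1/2}T_{x_i}(T+s)^{-1/2}$, so that $0\le V_i\le\delta$. Then $\Delta_s=\sum_iU_i$ with $U_i=V_i-\mathbb EV_i$, and

$$\|U_i\|\le\delta,\qquad \mathbb EU_i^2\le\mathbb EV_i^2\le\frac\delta\ell\,T(T+s)^{-1}\le\frac\delta\ell. \tag{4}$$

For any $\chi\in L^2$ the vector $E_i\chi$ is independent of $U_i$. Hence $\sum_i\|U_iE_i\chi\|_{L^2}^2\le\delta\|\chi\|_{L^2}^2$.

Let $\varphi\in\mathcal P_k$. Since $U_i$ is centered, $\langle E_i\varphi,U_iE_i\psi\rangle_{L^2}=0$, and so

$$\langle\varphi,\Delta_s\psi\rangle_{L^2}=\sum_i\Big(\langle Q_i\varphi,U_iE_i\psi\rangle_{L^2}+\langle U_iE_i\varphi,Q_i\psi\rangle_{L^2}+\langle Q_i\varphi,U_iQ_i\psi\rangle_{L^2}\Big).$$

By Cauchy–Schwarz and (3), this is at most $(2\sqrt{k\delta}+k\delta)\|\varphi\|_{L^2}\|\psi\|_{L^2}$. Take $\varphi=\Delta_s\psi$ and use $k\delta\le1/100$. ∎

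The second lemma describes one cycle of an iteration for inverting $\widehat T+\lambda$, preconditioned by $T+s$. The polynomial in its proof is familiar from the analysis of conjugate gradients for ill-posed problems [13].

**Lemma 2** *Let $k\ge1$ be an integer, $s\ge\lambda+300\kappa k/\ell$ and $w\in\mathcal P_k$. Put*

$$a=s/\lambda,\qquad G=(T+s)^{-1/2}(\widehat T+\lambda)(T+s)^{-1/2},\qquad\mathcal E=\|G^{-1/2}w\|.$$

*There are $\varphi,\psi\in\mathcal P_{2k}$ and a random variable $\zeta\ge0$ such that*

$$G\varphi=w-\psi,\qquad\|\psi\|_{L^2}\le\|w\|_{L^2},\qquad\mathbb E\zeta^2\le11\cdot4^{-k}\|w\|_{L^2}^2,$$

*and, almost surely,*

$$\|\psi\|\le\frac{\sqrt{2a}}k\|w\|+3\sqrt a\,\zeta,\qquad\|\varphi\|\le2a(\|w\|+\|\psi\|)+a\zeta, \tag{5}$$

$$\|\psi\|\le\frac{\mathcal E}k+\zeta,\qquad\|\varphi\|\le3\sqrt a\,\mathcal E+2a\zeta. \tag{6}$$

PROOF. Write $\Delta=\Delta_s$. Since $0\le\widehat T+s\le a(\widehat T+\lambda)$, we have

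$$0\le1+\Delta\le aG. \tag{7}$$

Moreover $G=(T+\lambda)(T+s)^{-1}+\Delta$, so Lemma 1 gives

$$\|\Delta\chi\|_{L^2}\le\tfrac14\|\chi\|_{L^2},\qquad\|G\chi\|_{L^2}\le\tfrac54\|\chi\|_{L^2}\qquad(\chi\in\mathcal P_{3k-1}). \tag{8}$$

*Step 1: construction.* Let $r$ be the polynomial of degree $k$ defined by

$$r(4\sin^2\alpha)=\frac{\sin((2k+1)\alpha)}{(2k+1)\sin\alpha}.$$

Then $r(0)=1$, and for $\mu\in[0,4]$ we have $|r(\mu)|\le1$ and $\mu r(\mu)^2\le k^{-2}$. Let $p(\mu)=(1-r(\mu))/\mu$, which is also a polynomial, and define

$$\psi=r(G)w,\qquad\varphi=p(G)w,$$

$$\zeta^2=a^{-2}\|(2\Delta)^k\varphi\|^2+\|(2\Delta)^k\psi\|^2+\|(G/4)^k\psi\|^2.$$

By construction $\varphi,\psi\in\mathcal P_{2k}$ and $G\varphi=w-\psi$.

*Step 2: bounds in $L^2$.* Let $\widetilde G$ be the compression to $\mathcal P_{2k}$ of multiplication by $G$. By (8), $0\le\widetilde G\le5/4$. For $j\le k$ we have $G^jw\in\mathcal P_{2k}$, and therefore $G^jw=\widetilde G^jw$. Thus $\psi=r(\widetilde G)w$ and $\|\psi\|_{L^2}\le\|w\|_{L^2}$. By (7) and (8),

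$$\tfrac34\|\varphi\|_{L^2}^2\le\langle\varphi,(1+\Delta)\varphi\rangle_{L^2}\le a\langle\varphi,w-\psi\rangle_{L^2}\le2a\|\varphi\|_{L^2}\|w\|_{L^2}.$$

Hence $\|\varphi\|_{L^2}\le3a\|w\|_{L^2}$. Applying (8) $k$ times to each term of $\zeta^2$ gives $\mathbb E\zeta^2\le(9+1+1)4^{-k}\|w\|_{L^2}^2$.

*Step 3: bounds for a fixed sample.* For $\mu\ge-1$ we have $1\le2(1+\mu)+(2\mu)^{2k}$. The spectral theorem and (7) give

$$\|\chi\|^2\le2a\langle\chi,G\chi\rangle+\|(2\Delta)^k\chi\|^2\qquad(\chi\in\mathcal H). \tag{9}$$

Put $\tau(\mu)=(\mu/4)^{2k}r(\mu)^2$, so that $\langle w,\tau(G)w\rangle\le\zeta^2$. Treating $\mu\le4$ and $\mu>4$ separately, we find for all $\mu>0$

$$\mu r^2\le\frac1{k^2}+4\tau,\qquad r^2\le\frac1{k^2\mu}+\tau,\qquad\mu p^2=\frac{(1-r)^2}\mu\le\frac4\mu+\tau.$$

Consequently

$$\langle\psi,G\psi\rangle\le\frac{\|w\|^2}{k^2}+4\zeta^2,\qquad\|\psi\|^2\le\frac{\mathcal E^2}{k^2}+\zeta^2,\qquad\langle\varphi,G\varphi\rangle\le4\mathcal E^2+\zeta^2.$$

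The second inequality gives the first half of (6). Inserting the other two in (9), and using $a\ge1$, we obtain

$$\|\psi\|^2\le2ak^{-2}\|w\|^2+9a\zeta^2,\qquad\|\varphi\|^2\le8a\mathcal E^2+3a^2\zeta^2.$$

These give the first half of (5) and the second half of (6). Finally, (9) and $G\varphi=w-\psi$ give $\|\varphi\|^2\le2a\|\varphi\|(\|w\|+\|\psi\|)+a^2\zeta^2$, which implies the second half of (5). ∎

We now repeat the cycle, doubling both $k$ and $s$ each time.

**Proposition 3** *Let $k\ge\max\{40,\,10^4\kappa/(\ell\lambda)\}$ be an integer, $s=\lambda+300\kappa k/\ell$ and $v\in\mathcal P_k$. There is a random variable $\omega\ge0$ with $\mathbb E\omega^2\le2^{-k}\,\mathbb E\|(T+s)^{-1/2}v\|^2$ such that, almost surely,*

$$\|(T+s)^{1/2}(\widehat T+\lambda)^{-1}v\|\le6\sqrt{s/\lambda}\;\|(\widehat T+\lambda)^{-1/2}v\|+\omega.$$

PROOF. For $j\ge0$ let $k_j=2^jk$, $s_j=2^js$ and $a_j=s_j/\lambda$. The condition on $k$ gives $32a_0=32+9600\theta k\le k^2$. Hence

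$$32a_j\le k_j^2,\qquad s_j\ge\lambda+300\kappa k_j/\ell\qquad(j\ge0). \tag{10}$$

Set $v_0=v$. Given $v_j\in\mathcal P_{k_j}$, apply Lemma 2 with $k_j$, $s_j$ and $w_j=(T+s_j)^{-1/2}v_j$ to obtain $\varphi_j,\psi_j,\zeta_j$. Define

$$d_j=(T+s_j)^{-1/2}\varphi_j,\qquad v_{j+1}=(T+s_j)^{1/2}\psi_j\in\mathcal P_{k_{j+1}}.$$

Then

$$(\widehat T+\lambda)d_j=v_j-v_{j+1},\qquad\|w_{j+1}\|\le\|\psi_j\|,\qquad\|w_j\|_{L^2}\le\|w_0\|_{L^2}.$$

Let $\Xi=\sum_{j\ge1}a_j^{3/2}\zeta_j$ and $\omega=37(a_0^{3/2}\zeta_0+\Xi)$. By Minkowski's inequality, (10), and the bound $n^3\le2^{n/2-1}$ for $n\ge40$,

$$(\mathbb E\omega^2)^{1/2}\le\frac{37\sqrt{11}}{32^{3/2}}\sum_{j\ge0}k_j^3\,2^{-k_j}\|w_0\|_{L^2}\le2^{-k/2}\|w_0\|_{L^2}.$$

In particular $\Xi$ is finite almost surely.

For $j\ge1$, (5) and (10) give

$$a_j\|\psi_j\|\le\tfrac12a_{j-1}\|\psi_{j-1}\|+3a_j^{3/2}\zeta_j,\qquad\|\varphi_j\|\le4a_{j-1}\|\psi_{j-1}\|+2a_j\|\psi_j\|+a_j\zeta_j.$$

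Summing the first inequality over $1\le j\le J$ and letting $J\to\infty$, and then summing the second, we get

$$\sum_{j\ge0}a_j\|\psi_j\|\le2a_0\|\psi_0\|+6\Xi,\qquad\sum_{j\ge1}\|\varphi_j\|\le12a_0\|\psi_0\|+37\Xi.$$

It follows that $\|v_{j+1}\|\le\sqrt{\kappa+s_j}\,\|\psi_j\|\to0$, so $(\widehat T+\lambda)^{-1}v=\sum_jd_j$.

For $j=0$ we use (6), in which $\mathcal E=\|(\widehat T+\lambda)^{-1/2}v\|$. Since $\|(T+s)^{1/2}d_j\|\le\|\varphi_j\|$ for all $j$,

$$\|(T+s)^{1/2}(\widehat T+\lambda)^{-1}v\|\le\Big(3\sqrt{a_0}+\frac{12a_0}k\Big)\mathcal E+14a_0\zeta_0+37\Xi\le6\sqrt{a_0}\,\mathcal E+\omega.\qquad∎$$

For $t\ge1$ we introduce two scales,

$$\lambda_1=\lambda+\frac{\kappa t}\ell,\qquad\lambda_2=\lambda+\frac{\kappa t}\ell+\frac{\kappa^2}{\ell^2\lambda}. \tag{11}$$

**Proposition 4** *Let $v\in\mathcal P_1$, $w=(T+\lambda_1)^{-1/2}v$ and $W=\|w\|^2+\mathbb E\|w\|^2$. With probability at least $1-e^{-t}$, both of the following hold:*

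$$\|(\widehat T+\lambda)^{-1/2}v\|^2\le C\frac{\lambda_1}\lambda W, \tag{12}$$

$$\|(T+\lambda_2)^{1/2}(\widehat T+\lambda)^{-1}v\|^2\le C\frac{\lambda_1\lambda_2}{\lambda^2}W. \tag{13}$$

PROOF. Apply Proposition 3 with $\lambda_1$ in place of $\lambda$ and $k=\lceil10^4t\rceil$. This is allowed because $\kappa/(\ell\lambda_1)\le1$, and the resulting $s$ lies in $[\lambda_1,C\lambda_1]$. By Markov's inequality, $\omega^2\le\mathbb E\|w\|^2$ outside an event of probability at most $2^{-k}\le e^{-t}/2$. Outside that event, $\mathcal E_1=\|(\widehat T+\lambda_1)^{-1/2}v\|$ satisfies

$$\mathcal E_1^2=\big\langle(T+s)^{-1/2}v,\,(T+s)^{1/2}(\widehat T+\lambda_1)^{-1}v\big\rangle\le\sqrt W\,\big(C\mathcal E_1+\sqrt W\big).$$

Thus $\mathcal E_1^2\le CW$, and (12) follows from $(\widehat T+\lambda)^{-1}\le(\lambda_1/\lambda)(\widehat T+\lambda_1)^{-1}$.

Now apply Proposition 3 with $\lambda$ itself and $k=\lceil10^4(t+\theta)\rceil$, so that $s\in[\lambda_2,C\lambda_2]$. Again $\omega^2\le\mathbb E\|w\|^2$ outside an event of probability at most $e^{-t}/2$. Together with (12), this gives (13). ∎

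We close the section with two known inequalities.

**Proposition 5** *Let $t>0$, and let all Hilbert spaces be separable.*

*(a) Let $\xi_1,\dots,\xi_\ell$ be independent copies of a centered random vector $\xi$. Assume that $\|\xi\|\le H$ almost surely and that $\mathbb E\langle\xi,h\rangle^2\le\sigma^2\|h\|^2$ for all $h$. With probability at least $1-e^{-t}$,*

$$\Big\|\frac1\ell\sum_i\xi_i\Big\|\le2\sqrt{\frac{\mathbb E\|\xi\|^2}\ell}+\sigma\sqrt{\frac{2t}\ell}+\frac{4Ht}{3\ell}.$$

*(b) Let $\varepsilon$ be a random vector with $\mathbb E\,e^{\langle h,\varepsilon\rangle}\le e^{M\|h\|^2/2}$ for all $h$, and let $U$ be a Hilbert–Schmidt operator. With probability at least $1-e^{-t}$,*

$$\|U\varepsilon\|^2\le M\big(2\operatorname{Tr}UU^*+3t\|UU^*\|\big).$$

PROOF. (a) Let $S=\|\sum_i\xi_i\|$. Bousquet's inequality [2], applied to a countable dense set of linear functionals of norm one, gives

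$$S\le\mathbb ES+\sqrt{2t(\ell\sigma^2+2H\,\mathbb ES)}+Ht/3$$

with the stated probability. Now use $2\sqrt{tH\,\mathbb ES}\le\mathbb ES+Ht$ and $(\mathbb ES)^2\le\ell\,\mathbb E\|\xi\|^2$.

(b) In finite dimension, the theorem of [8] gives the threshold $M(\operatorname{Tr}\Sigma+2\sqrt{t\operatorname{Tr}\Sigma^2}+2t\|\Sigma\|)$, where $\Sigma=U^*U$. Since $\operatorname{Tr}\Sigma^2\le\|\Sigma\|\operatorname{Tr}\Sigma$, this is at most the stated one. In general, compose $U$ on both sides with finite rank projections increasing to the identity, and use Fatou's lemma. ∎

## 4 Risk bounds

Throughout this section Hypotheses 1 and 2 hold, $t=\log(8/\eta)$, and $\lambda_1,\lambda_2$ are given by (11). The bounds involve the following quantities, the first three of which come from [6]:

1. the *residual* $\mathcal A(\lambda)=\|T^{1/2}(f^\lambda-f_{\mathcal H})\|^2$;
2. the *reconstruction error* $\mathcal B(\lambda)=\|f^\lambda-f_{\mathcal H}\|^2$;
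3. the *effective dimension* $\mathcal N(\lambda)=\operatorname{Tr}[(T+\lambda)^{-1}T]$, which may now be infinite;
4. its operator norm version $\mathcal N_*(\lambda)=\int_X\|K_x^*(T+\lambda)^{-1}K_x\|\,d\rho_X(x)$.

The norm of a positive operator is at most its trace, so $\mathcal N_*(\lambda)\le\min\{\mathcal N(\lambda),\kappa/\lambda\}$. For a scalar kernel times the identity of $Y$, $\mathcal N_*$ is the effective dimension of the scalar kernel, which governs the rates in [10].

**Theorem 6** *For all $\ell\ge1$, $\lambda>0$ and $0<\eta<1$, with probability at least $1-\eta$,*

$$I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]\le C\,\Gamma\left(\mathcal A(\lambda)+\frac{t^2\kappa^2\mathcal B(\lambda)}{\ell^2\lambda_1}+\frac{t^2\kappa M}{\ell^2\lambda_1}+\frac{M\big(\mathcal N_*(\lambda_1)+t\min\{1,\mathcal N_*(\lambda_1)\}\big)}\ell\right), \tag{14}$$

*where*

$$\Gamma=\frac{\lambda_1\lambda_2}{\lambda^2}=(1+\theta t)(1+\theta t+\theta^2).$$

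PROOF. Put $\varepsilon_i=y_i-f_{\mathcal H}(x_i)$ and $g=f_{\mathcal H}-f^\lambda$.

*Step 1: reduction to independent sums.* By (2) we have $\lambda f^\lambda=Tg$, and hence

$$f_{\mathbf z}^\lambda-f^\lambda=(\widehat T+\lambda)^{-1}v,\qquad v=\frac1\ell\sum_iK_{x_i}\varepsilon_i+(\widehat T-T)g\ \in\mathcal P_1.$$

The vector $w=(T+\lambda_1)^{-1/2}v$ is the sum of the empirical means $w'$ and $w''$ of

$$\xi'=(T+\lambda_1)^{-1/2}K_x(y-f_{\mathcal H}(x)),\qquad\xi''=(T+\lambda_1)^{-1/2}(T_x-T)g.$$

Both are centered, the first by (1). By (1) and (13), with probability at least $1-e^{-t}$,

$$I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]\le2\mathcal A(\lambda)+C\,\Gamma\big(\|w\|^2+\mathbb E\|w\|^2\big). \tag{15}$$

*Step 2: bound on $w'$.* We have $\|\xi'\|^2\le\kappa M/\lambda_1$ and $\mathbb E\|\xi'\|^2\le M\mathcal N_*(\lambda_1)$. Moreover,

$$\mathbb E\langle\xi',h\rangle^2\le M\,\mathbb E\|K_x^*(T+\lambda_1)^{-1/2}h\|^2\le M\|h\|^2.$$

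So Proposition 5(a) applies with $\sigma^2=M\min\{1,\mathcal N_*(\lambda_1)\}$. With probability at least $1-e^{-t}$,

$$\|w'\|^2+\mathbb E\|w'\|^2\le C\Big(\frac{M\mathcal N_*(\lambda_1)+t\sigma^2}\ell+\frac{t^2\kappa M}{\ell^2\lambda_1}\Big).$$

*Step 3: bound on $w''$.* Since $\|T_x-T\|\le\kappa$ and $T_x^2\le\kappa T_x$,

$$\|\xi''\|^2\le\kappa^2\mathcal B(\lambda)/\lambda_1,\qquad\mathbb E\|\xi''\|^2\le\kappa\mathcal A(\lambda)/\lambda_1.$$

Apply Proposition 5(a) with $\sigma^2=\mathbb E\|\xi''\|^2$. With probability at least $1-e^{-t}$,

$$\|w''\|^2+\mathbb E\|w''\|^2\le C\Big(\frac{t\kappa\mathcal A(\lambda)}{\ell\lambda_1}+\frac{t^2\kappa^2\mathcal B(\lambda)}{\ell^2\lambda_1}\Big).$$

Insert both estimates in (15), and use $t\kappa\le\ell\lambda_1$ and $3e^{-t}\le\eta$. ∎

The factor $\Gamma$ is at most $6$ whenever $\ell\lambda\ge\kappa t$, whatever the effective dimension. The condition of [6] implies $\ell\lambda\ge8\kappa t$, so Theorem 6 contains Theorem 5 of [6] up to the absolute constant, which here is large and not optimized. It also removes the factor $t^2$ from the leading terms $\mathcal A(\lambda)$ and $M\mathcal N(\lambda)/\ell$. For example, the choice $\lambda=\kappa t/\ell$, which [6] excludes, gives

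$$I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]\le C\,\frac{\kappa t\|f_{\mathcal H}\|^2+M(\mathcal N_*(\lambda)+t)}\ell .$$

Inequality (15) uses only the second moment of $y$. For heavy-tailed noise it can be combined with a Fuk–Nagaev inequality, as in [11].

In a well-specified model the noise is amplified by a smaller factor than $\Gamma$.

**Theorem 7** *Assume that the model is well-specified, and that either $T$ is trace class or $M=0$. For all $\ell\ge1$, $\lambda>0$ and $0<\eta<1$, with probability at least $1-\eta$,*

$$I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]\le C\Big(\lambda+\frac{\kappa t}\ell+\frac{\kappa^2}{\ell^2\lambda}\Big)\|f_{\mathcal H}\|^2+C\Big(1+\frac{\kappa t}{\ell\lambda}\Big)\frac{M(\mathcal N(\lambda_1)+t)}\ell, \tag{16}$$

*where the second term is absent if $M=0$.*

PROOF. Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_\ell)\in Y^\ell$ be as above. By (2),

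$$T^{1/2}(f_{\mathbf z}^\lambda-f_{\mathcal H})=-\lambda T^{1/2}(\widehat T+\lambda)^{-1}f_{\mathcal H}+U\varepsilon,\qquad U\varepsilon=\frac1\ell T^{1/2}(\widehat T+\lambda)^{-1}\sum_iK_{x_i}\varepsilon_i.$$

Each of the four steps below fails with probability at most $e^{-t}=\eta/8$.

*Step 1: the bias.* Apply (13) to the constant vector $v=\lambda f_{\mathcal H}$, for which $W\le2\lambda^2\|f_{\mathcal H}\|^2/\lambda_1$. The first term then has squared norm at most $C\lambda_2\|f_{\mathcal H}\|^2$. This settles the case $M=0$.

For the remaining steps put $N=\mathcal N(\lambda_1)$ and $R=T^{1/2}(\widehat T+\lambda)^{-1}T^{1/2}$. Since $(\widehat T+\lambda)^{-2}\widehat T\le(\widehat T+\lambda)^{-1}$, we have $UU^*\le R/\ell$.

*Step 2: the trace of $R$.* Apply (12) in $\mathcal L_2(\mathcal H)$ to $v=T^{1/2}$. This gives $\operatorname{Tr}R\le C(\lambda_1/\lambda)N$.

*Step 3: the norm of $R$.* Let $k=\lceil t+N\rceil$ and $s=\lambda+100\kappa k/\ell\ge\lambda_1$. Taking traces in (4) gives $\mathbb E\|\Delta_s\|_2^2\le N/100$. Applying Lemma 1 in $\mathcal L_2(\mathcal H)$ a total of $k-1$ times gives $\mathbb E\|\Delta_s^k\|_2^2\le16^{1-k}N/100$. Therefore

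$$\mathbf P\big[\|\Delta_s\|>\tfrac12\big]\le4^k\,\mathbb E\|\Delta_s^k\|_2^2\le4^{-k}N\le e^{-t}.$$

If $\|\Delta_s\|\le1/2$, then $T+s\le2(\widehat T+s)\le2(s/\lambda)(\widehat T+\lambda)$, so $\|R\|\le2s/\lambda$. Since $s\le C(\lambda_1+\kappa N/\ell)$ and $\kappa t/\ell\le\lambda_1$, we get $t\|R\|\le C(\lambda_1/\lambda)(t+N)$.

*Step 4: the noise.* Given the inputs, the $\varepsilon_i$ are independent, centered and bounded by $\sqrt M$. By Hoeffding's lemma, Proposition 5(b) applies conditionally. It gives

$$\|U\varepsilon\|^2\le\frac M\ell\big(2\operatorname{Tr}R+3t\|R\|\big),$$

and (16) follows from (1) and Steps 1–3. ∎

## 5 Lower bounds

We now show that $\Gamma$, and each of the two terms of (16), has the right order. We assume $\lambda_2\le\kappa$. Outside this range the first term of (16) already exceeds $\kappa\|f_{\mathcal H}\|^2$, which bounds the excess risk of the zero function.

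**Theorem 8** *Let $\ell,\lambda,\kappa,\eta$ satisfy $\lambda_2\le\kappa$, with $t=\log(8/\eta)$. In each case below there is a well-specified model satisfying Hypotheses 1 and 2, with $X$ finite and $Y$ finite dimensional, that has the stated properties.*

*(a) Let $\eta\le1/8$. The model has $M=0$ and $\|f_{\mathcal H}\|=1$, and the expression in large parentheses in (14) is at most $72\lambda_2/\Gamma$. With probability greater than $\eta$,*

$$I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]\ge c\lambda_2=c\Big(\lambda+\frac{\kappa t}\ell+\frac{\kappa^2}{\ell^2\lambda}\Big).$$

*(b) Let $\eta\le10^{-6}$ and $M>0$, and let $d$ be an integer with $1\le d\le\min\{\ell,\kappa/\lambda\}$. The model has $f_{\mathcal H}=0$ and $\mathcal N(\lambda)\le d$. With probability greater than $\eta$,*

$$I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]\ge c\Big(1+\frac{\kappa t}{\ell\lambda}\Big)\frac{M(d+t)}\ell.$$

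PROOF. The assumption $\lambda_2\le\kappa$ implies $\lambda\le\kappa$, $t\le\ell$ and $\theta\le\ell$.

*Step 1: the common structure.* Each model is specified by matrices $0\le T_x\le\kappa$ on a Euclidean space $Y$, with $T_*=\kappa$ at a distinguished point $*\in X$. The kernel is $K(x,x')=T_x^{1/2}T_{x'}^{1/2}$. The space $\mathcal H$ is then identified with $Y$ through $f(x)=T_x^{1/2}f$, and $K_x=T_x^{1/2}$.

Give the point $*$ probability $q=t/(8\ell)\le1/8$, and spread the remaining mass uniformly. The event $F$ that $*$ is not sampled has probability

$$\mathbf P[F]=(1-q)^\ell\ge e^{-t/4},$$

which is greater than $2\eta$ when $\eta\le1/8$.

Since $T\ge q\kappa$, we have $T+\lambda\ge\lambda_1/8$. For $\|f_{\mathcal H}\|=1$ this gives $\mathcal A(\lambda)\le8\lambda^2/\lambda_1$ and $\mathcal B(\lambda)\le64\lambda^2/\lambda_1^2$. If $M=0$, the parenthesis in (14) is therefore at most $72\lambda^2/\lambda_1=72\lambda_2/\Gamma$.

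The *diagonal model* of dimension $d\le\kappa/\lambda$ has $X=\{*,1,\dots,d\}$, $Y=\mathbb R^d$ and $T_j=d\lambda\,e_j\otimes e_j$. In this model $T=q\kappa+(1-q)\lambda\ge\lambda_1/8$.

*Step 2: part (a) when $\theta<36t$.* Here $\lambda_2\le37\lambda_1$. Take the diagonal model with $d=1$, $f_{\mathcal H}=e_1$ and $y=f_{\mathcal H}(x)$. On $F$ we have $\widehat T=\lambda$ and $f_{\mathbf z}^\lambda=f_{\mathcal H}/2$, so the excess risk is at least $\lambda_1/32$.

*Step 3: part (a) when $\theta\ge36t$.* Here $\lambda_2\le2\kappa\theta/\ell$. We use a weighted lattice of subsets, a device suggested by the learning graphs of quantum query complexity [1].

*Step 3.1: the model.* Let $D=\lfloor\theta/36\rfloor$, so that $\theta/72\le D\le\ell/36$. Let $X=\{*,1,\dots,\ell^2\}$, and let $Y$ have an orthonormal basis $(e_S)$ indexed by the sets $S\subset\{1,\dots,\ell^2\}$ with $|S|\le D$. Set $m_0=1$ and $m_j=(jD)^{-1/2}$ for $1\le j\le D$. Comparison with integrals gives

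$$\sum_{j=0}^Dm_j\le3,\qquad\sum_{j=1}^D\frac1{jm_j}\le2D,\qquad\sum_{j=1}^Djm_j\ge\frac{2D}3. \tag{17}$$

Put $\gamma_j=\big(m_j/\binom\ell j\big)^{1/2}$ and, for $j<D$, $\beta_j=\gamma_{j+1}/\gamma_j$. Then

$$\beta_j^2=\frac{(j+1)m_{j+1}}{(\ell-j)m_j}\le1.$$

For $x\ne*$ define

$$T_x=\frac\kappa2\sum_{S\not\ni x,\ |S|<D}g_{S,x}\otimes g_{S,x},\qquad g_{S,x}=e_{S\cup\{x\}}-\beta_{|S|}e_S.$$

For fixed $x$ the vectors $g_{S,x}$ are orthogonal and have squared norm at most $2$, so $T_x\le\kappa$. Take $f_{\mathcal H}=e_\emptyset$ and $y=f_{\mathcal H}(x)$.

*Step 3.2: the error vector.* Given $F$, the inputs are distinct with probability at least $1/2$. So with probability greater than $\eta$ they form a set $\Omega\subset\{1,\dots,\ell^2\}$ of size $\ell$. Fix such a sample, and let

$$u=f_{\mathcal H}-f_{\mathbf z}^\lambda=\lambda(\widehat T+\lambda)^{-1}e_\emptyset.$$

The operator $\widehat T$ preserves the span of $\{e_S:S\subset\Omega\}$ and commutes with permutations of $\Omega$. Hence $u=\sum_{S\subset\Omega,\,|S|\le D}\gamma_{|S|}u_{|S|}e_S$ for some numbers $u_0,\dots,u_D$.

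For any vector of this form, and for $x\in\Omega$ and $S\subset\Omega\setminus\{x\}$ with $|S|=j-1$, we have $\langle u,g_{S,x}\rangle=\gamma_j(u_j-u_{j-1})$. There are $j\binom\ell j$ such pairs, so

$$\langle u,\widehat Tu\rangle=\frac\kappa{2\ell}\sum_{j=1}^Djm_j(u_j-u_{j-1})^2. \tag{18}$$

The spectral theorem gives $\langle u,\widehat Tu\rangle\le\lambda/4$. By (17), (18) and Cauchy–Schwarz,

$$\sum_{j=1}^D|u_j-u_{j-1}|\le\sqrt{2D\cdot\frac1{2\theta}}\le\frac16.$$

By (18), the vector $n=\sum_{S\subset\Omega,\,|S|\le D}\gamma_{|S|}e_S$ lies in the kernel of $\widehat T$. Hence

$$\sum_{j=0}^Dm_ju_j=\langle u,n\rangle=\langle e_\emptyset,n\rangle=1.$$

By (17) some $u_j$ is at least $1/3$, and therefore every $u_j$ is at least $1/6$.

*Step 3.3: the risk.* If $x\notin\Omega\cup\{*\}$, then $u$ has no component on sets containing $x$. Thus

$$\langle u,T_xu\rangle=\frac\kappa2\sum_{j=0}^{D-1}\beta_j^2m_ju_j^2\ge\frac\kappa{72\ell}\sum_{j=1}^Djm_j\ge\frac{\kappa D}{108\ell}.$$

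These points have total probability $(1-q)(1-1/\ell)\ge1/2$. So the excess risk $\langle u,Tu\rangle$ is at least $c\kappa\theta/\ell$, which proves (a).

*Step 4: part (b).* Take the diagonal model of dimension $d$. Let $y_i=\sigma_i\sqrt M\,e_{x_i}$ with independent uniform signs $\sigma_i$, except that $y_i=0$ if $x_i=*$. Let $n_j$ be the number of examples with input $j$, and let $\nu_j$ be the sum of their signs. On $F$, (1) and (2) give

$$I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]\ge\frac{\lambda_1}8\|f_{\mathbf z}^\lambda\|^2=\frac{\lambda_1dM}{8\lambda}\sum_{j=1}^d\frac{\nu_j^2}{(n_jd+\ell)^2}. \tag{19}$$

We argue conditionally on $F$. For unit vectors $h_1,\dots,h_b$ we have $\mathbb E\|\sum_i\sigma_ih_i\|^4\le3b^2$, so the Paley–Zygmund inequality gives

$$\mathbf P\Big[\big\|\textstyle\sum_i\sigma_ih_i\big\|^2\ge b/2\Big]\ge1/12. \tag{20}$$

Suppose first that $d\ge t$. Since $\mathbb En_{x_i}\le2\ell/d$, each $i$ satisfies $n_{x_i}>8\ell/d$ with probability at most $1/4$. Hence, with probability at least $1/2$, at least $\ell/2$ examples have their input in $J=\{j:n_j\le8\ell/d\}$. By (20), $\sum_{j\in J}\nu_j^2\ge\ell/4$ with probability at least $1/24$. On this event (19) is at least $c(\lambda_1/\lambda)Md/\ell$.

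If $d<t$, use the diagonal model of dimension one instead. Split the signs into $k=\lceil t/8\rceil\le\ell$ blocks, each of size at least $\ell/(2k)$. By (20) and symmetry, all block sums are at least $\sqrt{\ell/(4k)}$ with probability at least $24^{-k}$. On this event $\nu_1^2\ge t\ell/32$, and (19) is at least $c(\lambda_1/\lambda)Mt/\ell$.

In both cases the unconditional probability is at least $e^{-t/4}\,24^{-1-t/8}\ge e^{-0.65t}/24$. This exceeds $8e^{-t}=\eta$ when $\eta\le10^{-6}$. ∎

Theorems 7 and 8(a) show that, in the range considered, the worst-case noiseless risk for a target of norm one is of order exactly $\lambda+\kappa t/\ell+\kappa^2/(\ell^2\lambda)$. It is of its smallest order when $\kappa/(\ell t)\lesssim\lambda\lesssim\kappa t/\ell$. At $\lambda=2\kappa/\ell^2$ and fixed $\eta$ it is of order $\kappa$, however large $\ell$ is.

This polynomial deterioration is specific to vector outputs. For scalar kernels, [17] bounds the noiseless risk by $C(\lambda+\kappa t/\ell)$ up to logarithms of $\ell$. Our optimality statements concern the full class of Hypothesis 1, in which $\kappa$ bounds the operator norm. We do not claim that $\Gamma$ is optimal for scalar kernels, or when $\kappa$ bounds the Hilbert–Schmidt norm.
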